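\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\St}{\mathfrak{S}}
\newcommand{\Q}{\mathfrak{Q}}
\newcommand{\En}{\mathsf{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Short proofs of the quasi-classical Alicki-Fannes-Winter bounds and of the energy-constrained continuity bound for the von Neumann entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We simplify the proof of Shirokov's continuity and semi-continuity bounds for entropy-bounded, locally almost affine functions of quasi-classical states under a rank or energy constraint. Removing from the two states a common part of prescribed weight gives all these bounds at once. In the semi-continuity bounds for a supremum of such functions we assume, as the original proof tacitly does, that each function is nonnegative. An example shows that this assumption cannot be dropped.

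For the von Neumann entropy and a Hamiltonian with zero ground energy that satisfies the Gibbs condition, we give an independent proof based on one scalar concavity inequality. It yields Shirokov's close-to-optimal bound with its state-dependent refinement and, in a few more lines, the optimal bound of Becker, Datta, Jabbour and Shirokov.
\end{abstract}

\tableofcontents

\section{Introduction}

The method of Alicki, Fannes and Winter \cite{AF,W} turns approximate concavity and convexity of a function of quantum states into a continuity bound. Shirokov \cite{Sh} adapted it to ``quasi-classical'' states, which are mixtures of a fixed family of states. His main result, Theorem 2 in \cite{Sh}, is a continuity bound under an energy constraint. For nonnegative functions it has a one-sided version in which only one state is constrained. Theorem 1 in \cite{Sh} is the analogue for a rank constraint. The principal application, Proposition 1 in \cite{Sh}, is a close-to-optimal bound for the von Neumann entropy. In this article we give shorter proofs of these three results, keeping their numbering.

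The simplest earlier proof of the two theorems known to us is in \cite{Sh24,Sh25}. Following Audenaert, Bergh, Datta, Jabbour, Capel and Gondolf \cite{ABD}, it removes from the two states the \emph{largest} common part of their representing measures. This gives an estimate at the exact distance between the measures. A second stage then passes to an upper bound $\eps$ on the distance, by means of concavity of the maximal entropy as a function of energy and a monotone envelope of the binary entropy. The need for a second stage is stressed in Remark 1 of each of \cite{Sh,Sh24,Sh25}.

We keep the idea of a common part, but remove one of weight \emph{exactly} $1-\eps$, as in Doeblin's splitting of a Markov kernel (see \cite{Lin}). The second stage then disappears. We also write the basic inequality without differences of values of the function. As a result, no finiteness checks for auxiliary states are needed, and all parts of both theorems have one proof (Section 3).

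For the entropy we take another route (Section 4). The optimal energy-constrained bound was proved in \cite{BDJS}, extending \cite{BDJ}, by a maximal coupling, a constrained Fano-type inequality and an optimization over the distance. Later approaches rely on majorization \cite{Sh-H,Sh26}. We replace these tools by one termwise inequality for the eigenvalues (Lemma \ref{scalar}). For a Hamiltonian with zero ground energy that satisfies the Gibbs condition, it gives both Proposition 1 in \cite{Sh} and the optimal bound.

Two statements of \cite{Sh} are false if read literally, and we prove them in corrected form:
\begin{itemize}
\item when the one-sided bounds are applied to a supremum of functions, nonnegativity of the supremum alone is not enough (Example \ref{counter}). We require it of the functions themselves, which is the case covered by the proof in \cite{Sh};
\item the strict inequality showing near-optimality of the entropy bound holds for $\eps<1$, but becomes an equality at $\eps=1$.
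\end{itemize}
Everything else in the three results is proved in full. For $\eps\leq1$ the remainder $g(\eps)$ of \cite{Sh} is replaced by the smaller binary entropy, an improvement essentially due to \cite{Sh24}.

\section{Preliminaries}

We write $\St(\Hs)$ for the set of states on a separable Hilbert space $\Hs$ and $[\,\cdot\,]_+$ for the positive part of a number, an operator or a measure. Put $\eta(x)=-x\ln x$, $\eta(0)=0$. The entropy of a state is $S(\rho)=\Tr\eta(\rho)$, and that of a probability distribution is $S(p)=\sum_k\eta(p_k)$. Let
\[
h(x)=\eta(x)+\eta(1-x),\qquad g(x)=(1+x)\,h\!\left(\frac{x}{1+x}\right).
\]
Concavity of $h$ gives $h\leq g$ on $[0,1]$. For $t\in(0,1)$ one has \cite{Wehrl}
\begin{equation}\label{mix}
tS(\rho)+(1-t)S(\sigma)\leq S(t\rho+(1-t)\sigma)\leq tS(\rho)+(1-t)S(\sigma)+h(t),
\end{equation}
and the first inequality is strict for distinct states of finite entropy. For a state $\rho$ we set $\rho\wedge\eps=\rho-[\rho-\eps I]_+$. This operator is $\rho$ with its eigenvalues cut off at the level $\eps$.

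As in \cite{Sh}, every Hamiltonian below has the form $H=\sum_{k\geq0}E_k|k\rangle\langle k|$, where $\{|k\rangle\}$ is an orthonormal system and
\begin{equation}\label{H}
0=E_0\leq E_1\leq\cdots,\qquad \sum_k e^{-\beta E_k}<+\infty\quad\text{for all }\beta>0.
\end{equation}
The last requirement is the \emph{Gibbs condition}. For a positive trace-class operator $T$, the energy $\Tr HT$ is $\sum_kE_k\langle k|T|k\rangle$ if $T$ is supported by the closed span of $\{|k\rangle\}$, and $+\infty$ otherwise. It is additive and positively homogeneous in $T$, hence monotone. The function
\[
F_H(E)=\sup\{S(\rho)\,|\,\Tr H\rho\leq E\},\qquad E\geq0,
\]
is finite and nondecreasing. For $E>0$ the supremum is attained at the Gibbs state $\gamma_H(E)=Z_H(E)^{-1}\sum_ke^{-\beta E_k}|k\rangle\langle k|$, where $Z_H(E)$ is the normalizing factor and $\beta>0$ is chosen so that the energy equals $E$ \cite{Wehrl,W}.

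Two standard facts on eigenvalues are used in Section 4 only. Let $\lambda_0(T)\geq\lambda_1(T)\geq\cdots$ be the eigenvalues of a positive trace-class operator $T$. Mirsky's inequality \cite{Mir} for states reads
\begin{equation}\label{Mirsky}
\sum_k[\lambda_k(\rho)-\lambda_k(\sigma)]_+\leq\tfrac12\|\rho-\sigma\|_1.
\end{equation}
(The operator $\sigma+[\rho-\sigma]_+$ has trace $1+\frac12\|\rho-\sigma\|_1$ and dominates both states, so its $k$-th eigenvalue is at least $\max\{\lambda_k(\rho),\lambda_k(\sigma)\}$.) Ky Fan's principle \cite{Fan} says that $\Tr HP\geq E_0+\dots+E_j$ for any projector $P$ of rank $j+1$. Applied to the spectral projectors of $T$, it gives
\begin{equation}\label{Fan}
\sum_kE_k\lambda_k(T)\leq\Tr HT.
\end{equation}

\section{The Alicki-Fannes-Winter method with a common part of prescribed weight}

\subsection{Basic lemma}

We recall the setting of \cite{Sh}. Let $\tilde\omega$ be a measurable $\St(\Hs)$-valued function on a measurable space $X$, Pettis integrable with respect to every probability measure on $X$. The \emph{quasi-classical set} $\Q$ consists of the states
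\[
\rho=\int_X\tilde\omega(x)\,\mu_\rho(dx),
\]
where $\mu_\rho$ is a probability measure, said to \emph{represent} $\rho$. Probability measures are compared by the distance $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. Their minimum $\mu\wedge\nu=\mu-[\mu-\nu]_+$ lies below both of them and has mass $1-\TV(\mu,\nu)$.

Let $\St_0$ be a convex set of states such that
\begin{equation}\label{her}
\rho\in\Q\cap\St_0,\quad\vartheta\in\Q,\quad c\vartheta\leq\rho\ \text{ for some }c>0\quad\Longrightarrow\quad\vartheta\in\St_0.
\end{equation}
We consider \emph{locally almost affine} functions $f:\St_0\to(-\infty,+\infty]$. Here this means that, for some $d^\pm\geq0$, all $\rho,\sigma\in\St_0$ and all $t\in(0,1)$,
\begin{align}
f(t\rho+(1-t)\sigma)&\leq tf(\rho)+(1-t)f(\sigma)+d^+h(t),\label{cvx}\\
tf(\rho)+(1-t)f(\sigma)&\leq f(t\rho+(1-t)\sigma)+d^-h(t).\label{ccv}
\end{align}

\begin{lemma}\label{basic}
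Let $\St_0$ satisfy (\ref{her}), let $\eps\in(0,1]$, and let $\rho,\sigma\in\Q\cap\St_0$ have representing measures with $\TV(\mu_\rho,\mu_\sigma)\leq\eps$. Then there are states $\rho',\sigma'\in\Q\cap\St_0$ such that $\eps\rho'\leq\rho$, $\eps\sigma'\leq\sigma$ and
\begin{equation}\label{key}
f(\rho)+\eps f(\sigma')\leq f(\sigma)+\eps f(\rho')+(d^++d^-)h(\eps)
\end{equation}
for every $f$ satisfying (\ref{cvx}) and (\ref{ccv}).
\end{lemma}

\begin{proof}
If $\eps=1$, take $\rho'=\rho$ and $\sigma'=\sigma$. Otherwise scale $\mu_\rho\wedge\mu_\sigma$ down to mass $1-\eps$. Subtracting the result from $\mu_\rho$ and $\mu_\sigma$ leaves positive measures of mass $\eps$. Hence
\[
\rho=(1-\eps)\omega+\eps\rho',\qquad\sigma=(1-\eps)\omega+\eps\sigma'
\]
with states $\omega,\rho',\sigma'\in\Q$, which lie in $\St_0$ by (\ref{her}). By (\ref{cvx}) and then (\ref{ccv}),
\begin{align*}
f(\rho)+\eps f(\sigma')&\leq(1-\eps)f(\omega)+\eps f(\sigma')+\eps f(\rho')+d^+h(\eps)\\
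&\leq f(\sigma)+\eps f(\rho')+(d^++d^-)h(\eps).\qedhere
\end{align*}
\end{proof}

\subsection{General results}

Now let $\Hs$ be the space of a composite system $A_1\dots A_n$. Fix $m\leq n$, a quasi-classical set $\Q$ and a convex set $\St_0$ satisfying (\ref{her}). The class $L=L_n^m(C,D|\St_0)$ of \cite{Sh} consists of the functions on $\St_0$ that satisfy (\ref{cvx}), (\ref{ccv}) and
\begin{equation}\label{Cm}
-c^-C_m(\rho)\leq f(\rho)\leq c^+C_m(\rho),\qquad C_m(\rho)=\sum_{k=1}^mS(\rho_{A_k}),
\end{equation}
with nonnegative constants such that $c^-+c^+=C$ and $d^-+d^+=D$. The class $\widehat L$ consists of the pointwise infima and suprema of nonempty families in $L$. We write $\widehat L_+$ for the infima and suprema of nonempty families of \emph{nonnegative} functions in $L$. Thus $\widehat L_+$ contains every nonnegative function in $L$ and every nonnegative infimum of functions in $L$.

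\begin{theorem}\label{rank}
Let $\rho,\sigma\in\Q\cap\St_0$ and $\TV(\mu_\rho,\mu_\sigma)\leq\eps$, where $\eps\in(0,1]$. Suppose that $\prod_{k=1}^m\rank\rho_{A_k}\leq d<+\infty$.

\smallskip\noindent\emph{A)} If $f\in\widehat L$ and also $\prod_{k=1}^m\rank\sigma_{A_k}\leq d$, then
\[
|f(\rho)-f(\sigma)|\leq C\eps\ln d+Dh(\eps).
\]

\noindent\emph{B)} If $f\in\widehat L_+$, then with no further condition on $\sigma$
\[
f(\rho)-f(\sigma)\leq C\eps\ln d+Dh(\eps),
\]
where the left-hand side may be $-\infty$.
\end{theorem}

For the energy constraint, take Hamiltonians $H_{A_1},\dots,H_{A_m}$ satisfying (\ref{H}). Their sum $H_m$, acting on the system $A_1\dots A_m$, also satisfies (\ref{H}), because its partition function factorizes. For a positive trace-class operator $T$ put $\En(T)=\sum_{k=1}^m\Tr H_{A_k}T_{A_k}$. By the definition of $F_{H_m}$, any state $\vartheta$ with finite $\En(\vartheta)$ obeys
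\begin{equation}\label{CF}
C_m(\vartheta)=S(\vartheta_{A_1}\otimes\dots\otimes\vartheta_{A_m})\leq F_{H_m}(\En(\vartheta)).
\end{equation}

\begin{theorem}\label{main}
Let $\rho,\sigma\in\Q\cap\St_0$ and $\TV(\mu_\rho,\mu_\sigma)\leq\eps$, where $\eps\in(0,1]$. Suppose that $H_{A_1},\dots,H_{A_m}$ satisfy (\ref{H}) and that $\En(\rho)\leq mE$.

\smallskip\noindent\emph{A)} If $f\in\widehat L$ and also $\En(\sigma)\leq mE$, then
\[
|f(\rho)-f(\sigma)|\leq C\eps F_{H_m}(mE/\eps)+Dh(\eps).
\]

\noindent\emph{B)} If $f\in\widehat L_+$, then with no further condition on $\sigma$
\[
f(\rho)-f(\sigma)\leq C\eps F_{H_m}(mE/\eps)+Dh(\eps),
\]
where the left-hand side may be $-\infty$. If the states in $\Q$ commute, then $mE$ in this bound can be lowered to $mE-\En([\rho-\eps I]_+)$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{rank} and \ref{main}]
Each claimed bound has the form $C\eps B+Dh(\eps)$, where $B\geq0$ is $\ln d$ or a value of $F_{H_m}$. Take $\rho'$ and $\sigma'$ from Lemma \ref{basic}.

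Since $\eps\rho'\leq\rho$, we have $\rank\rho'_{A_k}\leq\rank\rho_{A_k}$ in Theorem \ref{rank} and $\eps\En(\rho')\leq mE$ in Theorem \ref{main}. If $\rho'$ commutes with $\rho$, then $\eps\rho'\leq\rho$ and $\eps\rho'\leq\eps I$ give $\eps\rho'\leq\rho\wedge\eps$, so that $\eps\En(\rho')\leq mE-\En([\rho-\eps I]_+)$. In view of (\ref{CF}), in every case $C_m(\rho')\leq B$. In parts A we get $C_m(\sigma')\leq B$ in the same way.

Let $f\in L$, with $f\geq0$ in parts B. Then $f(\rho')\leq c^+B$ and $f(\sigma')\geq-c^-B$, so (\ref{key}) yields
\[
f(\rho)\leq f(\sigma)+C\eps B+Dh(\eps).
\]
This inequality is preserved by infima and suprema, and so is the estimate $|f(\rho)|\leq C\cdot C_m(\rho)<+\infty$. Parts B follow. Parts A follow after exchanging $\rho$ and $\sigma$.
\end{proof}

\begin{remark}\label{large}
As $h\leq g$, we obtain the bounds of \cite{Sh}, which contain $g(\eps)$. Distances never exceed $1$, but \cite{Sh} formally allows $\eps>1$. Those bounds follow from the case $\eps=1$, because $h(1)=0$, $[\rho-\eps I]_+=0$ and $F_H(x)\leq\eps F_H(x/\eps)$ for $\eps>1$. For the last inequality, mix a state of energy at most $x$, taken with weight $1/\eps$, with the ground state and use (\ref{mix}). The same applies to Proposition \ref{entropy} below.
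\end{remark}

\section{Direct proofs for the von Neumann entropy}

This section does not depend on Section 3, and the states need not commute or be quasi-classical.

\subsection{The close-to-optimal bound}

Let $e=(1,0,0,\dots)$.

\begin{lemma}\label{scalar}
Let $p$ and $q$ be probability distributions on $\{0,1,2,\dots\}$ with $q_0=\max_kq_k$. Define a probability distribution $r$ by $r_k=[p_k-q_k]_+$ for $k\geq1$ and $r_0=1-\sum_{k\geq1}r_k$. Then
\[
S(p)\leq S(q)+S(r).
\]
\end{lemma}

\begin{proof}
The function $\psi(x)=\eta(x)+(1+\ln q_0)x$ has derivative $\ln(q_0/x)$. So it is concave, increases on $[0,q_0]$ and is maximal at $q_0$. We have $0\leq r_k\leq p_k$ for $k\geq1$, hence $p_0\leq r_0\leq1$. Thus $r_k$ lies between $p_k$ and $e_k$ for every $k$, and
\[
\psi(p_k)+\psi(e_k)\leq\psi(p_k+e_k-r_k)+\psi(r_k)\leq\psi(q_k)+\psi(r_k).
\]
The first step is concavity. The second holds for $k=0$ because $\psi$ is maximal at $q_0$, and for $k\geq1$ because $p_k-r_k\leq q_k\leq q_0$. Now sum over $k$. The linear part of $\psi$ contributes $2(1+\ln q_0)$ to each side and cancels.
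\end{proof}

\noindent\textbf{Note:} Termwise comparison of the values of $\eta$ goes back to Fannes \cite{Fannes}, and a monotone concave modification of $\eta$ is used for a non-sharp bound in \cite{AW}. Moving mass to the largest entry, as in $p+e-r$, is familiar from majorization arguments \cite{HD,Sh26}; see also \cite{Aud,Pin} for sharp finite-dimensional bounds. We have not seen Lemma \ref{scalar} in this form.

\begin{proposition}\label{entropy}
Let $H$ satisfy (\ref{H}) and let $\eps\in(0,1]$. If $\Tr H\rho\leq E$ and $\frac12\|\rho-\sigma\|_1\leq\eps$, then
\begin{equation}\label{SCB}
S(\rho)-S(\sigma)\leq\eps F_H\!\left(\frac{E-\Tr H[\rho-\eps I]_+}{\eps}\right)+h(\eps)\leq\eps F_H(E/\eps)+h(\eps),
\end{equation}
where the left-hand side may be $-\infty$. The term $\Tr H[\rho-\eps I]_+$ may be replaced by its lower bound $\sum_kE_k[\lambda_k(\rho)-\eps]_+$.

For any $E>0$ and $\eps\in(0,1)$, some states $\rho$ and $\sigma$ of energy at most $E$ satisfy $\frac12\|\rho-\sigma\|_1\leq\eps$ and $S(\rho)-S(\sigma)>\eps F_H(E/\eps)$.
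\end{proposition}

\begin{proof}
Apply Lemma \ref{scalar} to $p_k=\lambda_k(\rho)$ and $q_k=\lambda_k(\sigma)$. By (\ref{Mirsky}), $\sum_{k\geq1}r_k\leq\eps$. Hence $r=(1-\eps)e+\eps w$ for a probability distribution $w$, and $r_k\leq\min\{p_k,\eps\}=\lambda_k(\rho\wedge\eps)$ for $k\geq1$. Since $E_0=0$, inequality (\ref{Fan}) gives
\begin{equation}\label{energy}
\eps\sum_kE_kw_k=\sum_kE_kr_k\leq\Tr H(\rho\wedge\eps)\leq E-\Tr H[\rho-\eps I]_+.
\end{equation}
As $S(\rho)$ is finite, Lemma \ref{scalar} and (\ref{mix}) show that
\[
S(\rho)-S(\sigma)\leq S(r)\leq\eps S(w)+h(\eps).
\]
Now (\ref{SCB}) follows from (\ref{energy}) and the definition of $F_H$, applied to the state $\sum_kw_k|k\rangle\langle k|$. The stated lower bound is (\ref{Fan}) for $T=[\rho-\eps I]_+$.

For the last claim we use the pair from \cite{Sh}, namely $\sigma=|0\rangle\langle0|$ and $\rho=(1-\eps)\sigma+\eps\gamma_H(E/\eps)$. Strict concavity gives $S(\rho)>\eps F_H(E/\eps)$, while $S(\sigma)=0$.
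\end{proof}

If both states have energy at most $E$, exchanging them in (\ref{SCB}) gives the continuity bound in the title of \cite{Sh}:
\[
|S(\rho)-S(\sigma)|\leq\eps F_H(E/\eps)+h(\eps)\leq\eps F_H(E/\eps)+g(\eps).
\]
The last claim of Proposition \ref{entropy} is stated in \cite{Sh} for $\eps=1$ as well. There the above pair gives equality, and strict inequality is impossible because $S(\rho)\leq F_H(E)$.

\subsection{The optimal bounds}

Lemma \ref{scalar} also gives the sharp bounds. Part A below is the nontrivial range of Theorem 1A in \cite{BDJS}; for larger $\eps$ the bound there is just $F_H(E)$. Part B is Proposition 2 in \cite{Sh}, which contains Audenaert's inequality \cite{Aud}. Let $F_H^+(x)$ be the supremum of $S(w)$ over the probability distributions with $w_0=0$ and $\sum_kE_kw_k\leq x$.

\begin{proposition}\label{optimal}
Let $\rho$ and $\sigma$ be states with $\frac12\|\rho-\sigma\|_1\leq\eps$, where $\eps>0$.

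\smallskip\noindent\emph{A)} If $H$ satisfies (\ref{H}), $E>0$, $\Tr H\rho\leq E$ and $\eps\leq1-1/Z_H(E)$, then
\[
S(\rho)-S(\sigma)\leq\eps F_H^+(E/\eps)+h(\eps).
\]

\noindent\emph{B)} If $\rank\rho=d<+\infty$ and $\eps\leq1-1/d$, then
\[
S(\rho)-S(\sigma)\leq\eps\ln(d-1)+h(\eps).
\]
\end{proposition}

\begin{proof}
Construct $r$ as in the previous proof, so that $S(\rho)-S(\sigma)\leq S(r)$ and $r_0\geq1-\eps$. Let $K$ be the convex set of distributions with mean energy at most $E$ in case A, and with support in $\{0,\dots,d-1\}$ in case B. Then $r\in K$, by (\ref{energy}) in case A and because $r_k\leq p_k$ for $k\geq1$ in case B.

The entropy is maximal on $K$ at the Gibbs distribution, respectively the uniform one. Call it $\gamma$. By assumption $\gamma_0\leq1-\eps\leq r_0$. So some convex combination $r'\in K$ of $r$ and $\gamma$ has the form $(1-\eps)e+\eps w$, where $w$ is a distribution with $w_0=0$. By concavity,
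\[
S(r)\leq S(r')=\eps S(w)+h(\eps).
\]
Finally, $r'\in K$ implies $S(w)\leq F_H^+(E/\eps)$ in case A and $S(w)\leq\ln(d-1)$ in case B.
\end{proof}

Both bounds are sharp, as the diagonal states with entries $(1-\eps)e+\eps w$ and $e$ show when $w$ ranges over the admissible distributions.

\section{Remarks on the hypotheses}

Parts B of Theorems 1 and 2 in \cite{Sh} are worded for all nonnegative functions in $\widehat L$. Their proofs begin by reducing to nonnegative functions in $L$, which covers the class $\widehat L_+$. The wider statement is false.

\begin{example}\label{counter}
Let $n=m=2$ and $H_{A_1}=H_{A_2}=\sum_kk|k\rangle\langle k|$. Let $\Q$ be the set of states diagonal in the product basis, and $\St_0$ the set of states with finite marginal entropies. By (\ref{mix}), $\St_0$ is convex and satisfies (\ref{her}), and
\[
f(\rho)=\max\{S(\rho_{A_1})-S(\rho_{A_2}),\,0\}
\]
is a nonnegative supremum of two functions in $L_2^2(2,2|\St_0)$. Let $\pi_N$ be the uniform mixture of the first $N$ basis states. For $\eps\in(0,1)$ choose $N$ with $\eps\ln N\geq\ln2$, and put
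\[
\rho=\pi_2\otimes\pi_1,\qquad\sigma=\pi_2\otimes((1-\eps)\pi_1+\eps\pi_N).
\]
Then $\TV(\mu_\rho,\mu_\sigma)\leq\eps$ and $f(\rho)-f(\sigma)=\ln2$. But $\rho$ is a fixed state with finite marginal ranks and finite energy, and $F_{H_2}(x)=2g(x/2)$. So the bounds in parts B, with either $h$ or $g$, tend to zero as $\eps\to0$.
\end{example}

It is also remarked in \cite{Sh} that condition (\ref{her}) can be relaxed. For $\delta=\TV(\mu_\rho,\mu_\sigma)>0$ it suffices that the convex set $\St_0$ contain, along with $\rho$ and $\sigma$, the states $\tau_+$ and $\tau_-$ represented by $\delta^{-1}[\mu_\rho-\mu_\sigma]_+$ and $\delta^{-1}[\mu_\sigma-\mu_\rho]_+$. Our argument covers this case too. Nothing changes for $\eps=1$. For $\delta\leq\eps<1$ the states of Lemma \ref{basic} satisfy
\[
\eps\rho'=s\rho+(1-s)\delta\tau_+,\qquad\eps\sigma'=s\sigma+(1-s)\delta\tau_-,\qquad s=\frac{\eps-\delta}{1-\delta},
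\]
so they lie in $\St_0$ by convexity. The state $\omega$ may not. Instead, following \cite{W}, we apply (\ref{ccv}) and (\ref{cvx}) to the two sides of
\[
\frac{\rho+\eps\sigma'}{1+\eps}=\frac{\sigma+\eps\rho'}{1+\eps}.
\]
This gives (\ref{key}) with $g$ in place of $h$. Hence both theorems hold under the relaxed condition with the remainder $Dg(\eps)$, as in \cite{Sh}.

\end{document}
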